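\documentclass[a4paper,twoside,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\ex{\mathrm{E}}
\newcommand\dd{\mathrm{d}}
\newcommand\Id{\mathrm{Id}}
\newcommand\PP{\mathbb{P}}
\newcommand\eps{\varepsilon}
\theoremstyle{plain}
 \newtheorem{theorem}{Theorem}[section]
 \newtheorem{lemma}[theorem]{Lemma}
 \newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
 \newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\begin{document}
\title{Sharp limits on the number of covariates for efficient estimation in the
cross sectional accelerated failure time model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ current durations are sampled cross sectionally from an accelerated failure time model
with a growing number $k$ of covariates. Assume a regular baseline distribution, a bounded regression
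vector and uniformly nondegenerate covariates. Assume also that the one-dimensional projections of the
sampled covariates, with and without the weights that undo the length bias, have bounded moments of
order $q\ge4$. If the population distribution of the covariates is known, then linear functions of the
regression vector can be estimated efficiently, uniformly over this class, if and only if $k=o(n)$. If
only its mean is known, the necessary and sufficient condition is
$k=o(n^{1-1/(q-1)^2}\log^2n)$. For $k$ of larger order there are submodels on which no estimator beats
the bound for a completely unknown covariate distribution, although their Fisher information is
asymptotically that for a known one.
\end{abstract}

\section{Introduction}
In the Accelerated Failure Time (AFT) model a survival time $T$ depends on a $k$-vector $W$ of
covariates through
\begin{equation}
 T=e^{-\theta^TW}V,
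\end{equation}
where $V>0$ is independent of $W$. Let $V$ have distribution function $G=1-\bar G$, density $g$, hazard
rate $\lambda=g/\bar G$ and mean $\mu$, and let $W$ have distribution $H$. This is called the core
model. A cross sectional sample consists of $n$ individuals who are alive at one given moment. For each
of them the time $X$ since onset and the covariate vector $Z$ are recorded. If onsets are stationary,
the observations are i.i.d.\ with distribution
\begin{equation}\label{law}
 P(\dd x,\dd z)=\frac{\bar G(e^{\theta^Tz}x)}{\mu\,\ex e^{-\theta^TW}}\,\dd x\,H(\dd z),\quad x>0;
\end{equation}
see Van Es, Klaassen and Oudshoorn (2000).

By \eqref{law} the distribution of $Z$ is an exponential tilt of $H$. Knowledge about $H$ therefore
turns the sampled covariates into a second source of information on $\theta$. Klaassen, Mokveld and Van
Es (2003), henceforth KME, use this to construct efficient estimators in two models: $H$ is known, or
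$H$ is only known to have mean zero. For completely unknown $H$ the second source disappears; see Van
Es, Klaassen and Mokveld (2006) and Roy, Fine and Kosorok (2019). In all of this work $k$ is fixed. Near
$\theta=0$ the two models of KME have almost the same information bound, so that the mean of $H$ appears
to be all one needs to know.

The present paper determines how fast $k$ may grow in each of the two existence theorems of KME. Their
second moment conditions on $Z$ and $Ze^{\theta^TZ}$ are replaced by a bound on the moments of order
$q\ge4$ of all one-dimensional projections. The norm of $\theta$ and the inverse covariance matrix of
$Z$ are bounded too. Efficiency is required for every linear function of $\theta$, uniformly over this
class. The baseline $G$ is fixed and unknown, and satisfies regularity conditions that hold for instance
for the exponential and lognormal distributions. It will be shown that efficient estimators exist if and
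only if
\begin{align}
 k&=o(n) &&\text{for known }H,\label{res1}\\
 k&=o\big(n^{1-1/(q-1)^2}\log^2n\big) &&\text{for }H\text{ with known mean}.\label{res2}
\end{align}
With four moments the second threshold is $n^{8/9}\log^2n$. For completely unknown $H$ the condition is
\eqref{res1} again, so the intermediate model is the first in which the information bound becomes
unattainable. If $k$ is of larger order than the threshold in \eqref{res2}, the entire gain from the
known mean can be lost, at parameter values tending to zero.

The reason is the following. To use the mean of $H$, one has to give each individual the weight
$e^{\theta^TZ}$. The moment conditions allow a few individuals with $|Z|$ of order $\sqrt n\log n$, and
the rest of the sample determines their weights only up to a power of $n$. Their own durations do tell
something, since a large weight goes with a short life. But a current duration is often short merely
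because the onset was recent. The exponent in \eqref{res2} measures how much weight can be hidden in this
way. Indeed, $k=o(n)$ suffices again if $|W|^2\le n$, or if the durations are observed completely and
$\ex V^{-1}$ is finite; see the end of Section \ref{exzero}.

The closest results for growing dimension concern other models. For exponential families Portnoy (1988)
established the role of the condition $k^2/n\to0$ in the asymptotic normality of the maximum likelihood
estimator. For estimating equations with subexponential tails, Lin, Su, Mou, Ding and Wainwright (2024)
show that the jackknife allows $k$ up to about $n^{2/3}$. Koltchinskii (2022) and Koltchinskii and Li
(2023) reach $k\le n^\alpha$, $\alpha<1$, for functionals of smoothness greater than $1/(1-\alpha)$, with
applications to exponential families. That information bounds can be unattainable in large models goes
back to Ritov and Bickel (1990). None of these results gives either half of \eqref{res2}, which is the
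main result here. Devices taken from the literature are credited where they are used.

Section \ref{known} contains the conditions and treats known $H$; completely unknown $H$ is covered
along the way. KME start from an estimator based on the covariates alone. Here the start is least
squares on the logarithms of the durations, because its error is simple enough to be corrected for.
Section \ref{zero} treats a known mean and gives both the estimator and the lower bound. The proofs of
the lemmas are collected in Section \ref{proofs}.

\section{Known core distribution of the covariates}\label{known}
\subsection{Model representation}
Under \eqref{law} the variable $Y=e^{\theta^TZ}X$ has density $\bar G/\mu$ and is independent of $Z$.
Thus
\begin{equation}
 \log X=-\theta^TZ+\eps,
\end{equation}
where $\eps=\log Y$ has density $f(x)=e^x\bar G(e^x)/\mu$. Put $s=f'/f$, so that
$s(\eps)=1-Y\lambda(Y)$, and $J=\ex s^2(\eps)>0$. The baseline does not depend on $n$ and satisfies
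\begin{itemize}
 \item[(G1)] $G$ is absolutely continuous, $J<\infty$, and $\ex V^{1+\delta}<\infty$ for some $\delta>0$.
\end{itemize}
Then $\ex e^{x\eps}=\ex V^{1+x}/((1+x)\mu)$ is finite for $x$ near zero. Let $\sigma^2$ be the variance
of $\eps$.

The dimension $k$ and the parameters $\theta$ and $H$ depend on $n$, which is suppressed in the
notation. Fix $q\ge4$, and write $w=w(Z)=e^{\theta^TZ}$ and $\Sigma$ for the covariance matrix of $Z$.
It is assumed that $\ex e^{-\theta^TW}$ is finite and that, for a constant $K$,
\begin{itemize}
 \item[(Z1)] $|\theta|\le K$ and $\Sigma\ge K^{-1}\Id$,
 \item[(Z2)] $\ex\,|u^TZ|^q(1+w^q)\le K$ for all unit vectors $u$.
\end{itemize}
For $\delta=0$, $q=2$ and fixed $k$ these would be essentially the conditions of KME.

Positive constants $c,C$ depend only on $G,K,q$. Inequalities are meant for large $n$, and convergence of
matrices is in operator norm. With $M_j=\ex ZZ^Tw^j$ the conditions imply
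\begin{equation}\label{basic}
 \ex|Z|^q(1+w^q)\le Kk^{q/2},\quad \ex w^q\le C,\quad c\,\Id\le\Sigma,M_1,M_2\le C\,\Id .
\end{equation}
The first bound follows from Jensen's inequality and the second from $w^q\le e^q+|\theta^TZ|^qw^q$. The
lower bounds on $M_1$ and $M_2$ hold because $\ex(u^TZ)^21\{\theta^TZ<-x\}\le C/x^2$, which is less than
$1/(2K)$ for a large constant $x$.

The score function for $\theta$ splits into three orthogonal terms,
\begin{equation}\label{score}
 \dot l=(Z-\ex Z)s(\eps)-(Z-\ex Z)+s(\eps)\ex Z .
\end{equation}
Scores for $G$ are functions of $\eps$ and scores for $H$ are functions of $Z$. The last term in
\eqref{score} is a score for the scale of $G$, and the middle term is a score for $H$ if $H$ is
unrestricted. This gives the efficient score functions and information matrices
\begin{align}
 l^*&=(Z-\ex Z)(s(\eps)-1), & I&=(J+1)\Sigma &&\text{for known }H,\label{effkn}\\
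 l^*&=(Z-\ex Z)s(\eps), & I&=J\Sigma &&\text{for unknown }H;\label{effun}
\end{align}
see KME and Roy et al.\ (2019), respectively. In the first model estimators may depend on $H$.

\begin{definition}\label{defeff}
An estimator $\hat\theta_n$ is efficient at $G$ if
\begin{equation}\label{lin}
 u^T(\hat\theta_n-\theta)=\frac1n\sum_{i=1}^nu^TI^{-1}l^*(X_i,Z_i)+o_P(n^{-1/2})
\end{equation}
for every $K$, every sequence $(\theta,H)$ in the model that satisfies (Z1) and (Z2), and every sequence
of unit vectors $u$.
\end{definition}

The squared summands in \eqref{lin} are uniformly integrable. So by Lindeberg's theorem efficiency
implies that $\sqrt n\,u^T(\hat\theta_n-\theta)/(u^TI^{-1}u)^{1/2}$ is asymptotically standard normal,
uniformly under (Z1) and (Z2).

\subsection{Existence of an efficient estimator of $\theta$}\label{exknown}
\begin{theorem}\label{thmknown}
Let $H$ be known. An estimator that is efficient at every $G$ satisfying {\rm(G1)} exists if and only if
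$k=o(n)$. The same holds if $H$ is completely unknown.
\end{theorem}

Necessity is the content of the first lemma.

\begin{lemma}\label{neclemma}
If $\limsup k/n>0$, then in neither model is there an estimator that is efficient at
$\bar G(y)=(1+y)^{-2}$.
\end{lemma}

For the construction assume $k=o(n)$ and put
\[
 \rho=\sqrt{k/n},\qquad \ell=\sqrt{\log\log(n/k)},\qquad B=\{z:|z|^2\le n\}.
\]
Then $\ell\to\infty$, $e^{C\ell^2}\rho^c\to0$ for all $c,C>0$, and $P(Z\notin B)\to0$. Sample splitting
is used as in Schick (1986) and Klaassen (1987). Drop at most three observations and divide the sample
into four parts of size $m$. Statistics may be given any value where their definition fails; this will
happen with probability tending to zero.

From the first part retain the observations with $|Z_j|^2\le\sqrt{kn}$ and regress $\log X_j$ on $-Z_j$
and an intercept by least squares. Let $\tilde\theta$ be the slope and $\hat\sigma^2$ the usual unbiased
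variance estimator. With sums and the mean $\bar Z$ taken over the retained observations, put
$D=\sum(Z_j-\bar Z)(Z_j-\bar Z)^T$ and $c_j=-D^{-1}(Z_j-\bar Z)$. Then
\begin{equation}
 \Delta:=\tilde\theta-\theta=\sum c_j(\eps_j-\ex\eps),\qquad \sum c_jc_j^T=D^{-1}.
\end{equation}

\begin{lemma}\label{pilot}
With probability tending to one the covariates of the first part are such that
\begin{equation}\label{design}
 D^{-1}\le\frac Cn\Id,\qquad \max|c_j|\le C\sqrt{\rho/n},\qquad \sum|c_j|^4\le\rho^3/n,
\end{equation}
and such that, conditionally on them, for all $z\in\mathbb R^k$ and $p\ge2$,
\begin{equation}\label{mom}
 \ex(\hat\sigma^2-\sigma^2)^2\le C/n,\qquad \ex|z^T\Delta|^p\le C_p(|z|/\sqrt n)^p .
\end{equation}
\end{lemma}

In the analysis of the estimators these covariates are held fixed at such a value. Substitution of
$\tilde\theta$ into a nonlinear function causes a bias that can be of order $k/n$. For exponential
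functions it is removed by the correction that Stefanski (1989) and Nakamura (1990) use for normal
measurement errors. For complex $\zeta$ define
\begin{equation}
 \hat e_\zeta(z)=\exp\big(\zeta\tilde\theta^Tz-\tfrac12\zeta^2\hat\sigma^2z^TD^{-1}z\big),\qquad
 \mathcal E_\zeta(z)=e^{-\zeta\theta^Tz}\hat e_\zeta(z).
\end{equation}
Although $\Delta$ is not normal, the correction works on $B$ for all $k=o(n)$. Let $P_Z$ be the
distribution of $Z$, and let $\PP$ denote the average over the fourth part of the sample.

\begin{lemma}\label{wick}
Let $|\zeta|\le\ell$, and let $\omega=\omega(Z)$ and $\chi=\chi(\eps)$ satisfy $\ex|\omega|^4\le1$ and
$|\chi|\le1$. Define $\mathcal R_1$ and $\mathcal R_2$ by
\begin{align}
 \int_B\omega\,\mathcal E_\zeta\,\dd P_Z&=\ex[1_B\omega]+\zeta\Delta^T\ex[1_B\omega Z]+\mathcal R_1,
 \label{w1}\\
 \PP[1_B\omega\chi\,\mathcal E_\zeta]&=\PP[1_B\omega\chi]+\zeta(\ex\chi)\Delta^T\ex[1_B\omega Z]
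 +\mathcal R_2.\label{w2}
\end{align}
Then $\ex(|\mathcal R_1|+|\mathcal R_2|)1\{|\hat\sigma^2-\sigma^2|\le1\}\le\sqrt{\rho/n}$ for all $n$
beyond a value that does not depend on $\zeta$, $\omega$ or $\chi$.
\end{lemma}

To make this lemma applicable to the score $s$, the latter is estimated by a sum of exponentials.

\begin{lemma}\label{nuis}
There are estimators $\hat\Sigma,\hat M_1,\hat M_2,\hat J,\hat s$, based on the second and third parts,
such that $\hat\Sigma-\Sigma$, $\hat M_j-M_j$, $\hat J-J$ and $\int(\hat s-s)^2f$ tend to zero in
probability. The matrices are symmetric, and $\hat s(x)=\sum_\zeta\hat s_\zeta e^{\zeta x}$ is a real
valued finite sum over purely imaginary $\zeta$ with $|\zeta|\le\ell$ and
$\sum_\zeta|\hat s_\zeta|\le\ell$.
\end{lemma}

Put $\hat s^\sharp=\sum_\zeta\hat s_\zeta X^\zeta\hat e_\zeta(Z)$ and $\bar Z_B=\PP[1_BZ]/\PP1_B$, and
define
\begin{equation}
 \Psi_1=\PP[1_B(Z-\bar Z_B)\hat s^\sharp],\qquad
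 \Psi_2=\bar Z_B-\frac{\int_Bz\,\hat e_{-1}\,\dd H}{\int_B\hat e_{-1}\,\dd H}.
\end{equation}

\begin{proposition}\label{expand}
Let $a$ be a vector of bounded length that is determined by the second and third parts. Then
\begin{align}
 a^T\Psi_1&=a^T\PP[(Z-\ex Z)s(\eps)]-Ja^T\Sigma\Delta+o_P(n^{-1/2}),\label{psi1}\\
 a^T\Psi_2&=a^T\PP[Z-\ex Z]+a^T\Sigma\Delta+o_P(n^{-1/2}).\label{psi2}
\end{align}
\end{proposition}
\begin{proof}
By \eqref{mom}, any vector $v$ that is independent of the first part satisfies
\begin{equation}\label{indep}
 v^T\Delta=O_P(|v|/\sqrt n).
\end{equation}
Condition on the second and third parts. Let $z_B=\ex(Z\mid Z\in B)$ and $\omega=a^T(Z-z_B)$. Then
$\ex[1_B\omega]=0$ and $\ex\omega^4$ is bounded. Since $P(Z\notin B)\to0$, (Z2) shows that
$|\ex[1_B\omega Z]-\Sigma a|\to0$ and that $1_B\omega-a^T(Z-\ex Z)\to0$ in quadratic mean. In particular
\begin{equation}\label{zbar}
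 a^T(\bar Z_B-z_B)=a^T\PP[Z-\ex Z]+o_P(n^{-1/2})=O_P(n^{-1/2}).
\end{equation}
Note that $X^\zeta\hat e_\zeta(Z)=e^{\zeta\eps}\mathcal E_\zeta(Z)$. Apply \eqref{w2} with
$\chi=e^{\zeta\eps}$, multiply by $\hat s_\zeta$ and sum. As $\ell\sqrt\rho\to0$, the result is
\[
 \PP[1_B\omega\hat s^\sharp]=\PP[1_B\omega\hat s(\eps)]
 +\Big(\int\hat s'f\Big)\Delta^T\ex[1_B\omega Z]+o_P(n^{-1/2}).
\]
The variable $1_B\omega\hat s(\eps)-a^T(Z-\ex Z)s(\eps)$ has conditional mean zero and conditional
variance $o_P(1)$. Furthermore $\int\hat s'f=-\int\hat ssf\to-J$ in probability. By \eqref{indep} the
last display therefore equals the right hand side of \eqref{psi1}. The same expansion with $\omega=1$
gives $\PP[1_B\hat s^\sharp]=o_P(1)$, because $\int\hat sf=o_P(1)$. So by \eqref{zbar} the centring $z_B$
may be replaced by $\bar Z_B$, which proves \eqref{psi1}.

Since $\dd P_Z$ is proportional to $e^{-\theta^Tz}\dd H$,
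\[
 a^T\Psi_2=a^T(\bar Z_B-z_B)-\int_B\omega\,\mathcal E_{-1}\dd P_Z\Big/\int_B\mathcal E_{-1}\dd P_Z .
\]
Now \eqref{psi2} follows from \eqref{w1}, \eqref{indep} and \eqref{zbar}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmknown}]
Only sufficiency remains. For known $H$ take $\hat I=(\hat J+1)\hat\Sigma$ and
\[
 \hat\theta^{(1)}=\tilde\theta+\hat I^{-1}(\Psi_1-\Psi_2).
\]
For unknown $H$ take $\hat I=\hat J\hat\Sigma$ and omit $\Psi_2$. In both cases Proposition \ref{expand}
with $a=\hat I^{-1}u$ yields
\[
 u^T(\hat\theta^{(1)}-\theta)=(u-Ia)^T\Delta+a^T\PP l^*+o_P(n^{-1/2}).
\]
The vector $a-I^{-1}u$ has length $o_P(1)$ and is independent of the first and fourth parts. By
\eqref{indep}, and because $l^*$ is centred with covariance matrix $I\le C\,\Id$, the right hand side
equals $u^TI^{-1}\PP l^*+o_P(n^{-1/2})$. Permute the roles of the four parts cyclically and average the
four estimators. The average satisfies \eqref{lin}.
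\end{proof}

\section{Core distribution of the covariates with known mean}\label{zero}
\subsection{Model representation}
Let $\mathcal Q$ be the model in which $H$ is unknown apart from $\ex W=0$, that is, $\ex Zw=0$. The
scores for $H$ are now the centred functions of $Z$ that are orthogonal to the components of $Zw$. Of the
middle term in \eqref{score} only the projection on these components remains. Hence
\begin{equation}\label{effzero}
 l^*=(Z-\ex Z)s(\eps)-M_1M_2^{-1}Zw,\qquad I=J\Sigma+M_1M_2^{-1}M_1 .
\end{equation}
This is Lemma 3.1 of KME after correction of a sign. In their proof $\ex(\dot l\mid Z)$ is taken to be
$Z-\ex Z$ instead of $-(Z-\ex Z)$, which produces a matrix larger than that in \eqref{effkn}. At
$\theta=0$ the expressions \eqref{effzero} and \eqref{effkn} coincide. Efficiency in $\mathcal Q$ is
defined by Definition \ref{defeff} and \eqref{effzero}.

The estimator needs smoothness of $G$ at the origin, and the lower bound needs a $\chi^2$ version of
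$J<\infty$:
\begin{itemize}
 \item[(G2)] $G(y)=p(y)+O(y^q)$ as $y\downarrow0$, for some polynomial $p$,
 \item[(G3)] $f$ is positive, and there are $C_0,a_0>0$ such that
 $\int f^2(x+a)/f(x)\,\dd x\le1+C_0a^2$ for $|a|\le a_0$.
\end{itemize}
The exponential and lognormal distributions and the distribution in Lemma \ref{neclemma} satisfy all of
(G1)--(G3). The critical dimension is
\begin{equation}
 k^*=n^{1-1/(q-1)^2}\log^2n .
\end{equation}

\subsection{Existence of an efficient estimator of $\theta$}\label{exzero}
\begin{theorem}\label{thmup}
If $k=o(k^*)$, then there is an estimator that is efficient in $\mathcal Q$ at every $G$ satisfying
{\rm(G1)} and {\rm(G2)}. It depends on $q$, but not on $G$, $H$ or $K$.
\end{theorem}

Note that $k=o(n)$, so that Section \ref{exknown} applies. On $B$ the weight $w$ is estimated by
$\hat e_1(Z)$. Outside $B$ the individual's own duration is used. The conditional density of $X$ at zero
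equals $w/\mu$, which suggests a kernel estimator based on a single observation.

Let $\mathcal K$ be bounded and supported on $[0,1]$, with $\int\mathcal K=1$ and
$\int x^j\mathcal K(x)\dd x=0$ for integers $1\le j<q$. Write $\mathcal K_b(x)=\mathcal K(x/b)/b$. The
conditional density of $X$ is $w\bar G(wx)/\mu$, so (G2) gives, for all $b>0$,
\begin{equation}\label{kern}
 |\mu\ex(\mathcal K_b(X)\mid Z)-w|\le Cw\min\{1,(wb)^q\},\qquad
 \ex(\mathcal K_b^2(X)\mid Z)\le Cw/b .
\end{equation}
With $b_*=n^{-(q-2)/(2(q-1)^2)}$ and $\nu=\nu(z)=\sqrt n\log n/|z|$ choose the bandwidth
\begin{equation}
 b(z)=\begin{cases} b_1=b_*\nu^{q-2}&\text{if }e^{\tilde\theta^Tz}\le b_*^{-1/2},\\
 b_2=b_*/\nu&\text{otherwise.}\end{cases}
\end{equation}
This crude use of $\tilde\theta$ outside $B$ gains the factor $\log^2n$ in $k^*$. With
$b_0=n^{-1/(2q-1)}$ define
\begin{equation}
 \hat\mu=\frac{\PP[1_B\hat e_1(Z)]}{\PP[1_B\mathcal K_{b_0}(X)]},\qquad
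 \Psi_3=\PP[1_BZ\hat e_1(Z)]+\hat\mu\,\PP[1_{B^c}Z\mathcal K_{b(Z)}(X)].
\end{equation}

\begin{lemma}\label{outside}
Under the conditions of Theorem \ref{thmup}, and for $a$ as in Proposition \ref{expand},
\[
 \hat\mu\,\PP[1_{B^c}a^TZ\,\mathcal K_{b(Z)}(X)]=\PP[1_{B^c}a^TZw]+o_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thmup}]
Apply \eqref{w2} with $\zeta=1$, $\chi=1$ and $\omega=a^TZw$. By (Z2) the fourth moment of $\omega$ is
bounded and $|\ex[1_B\omega Z]-M_1a|\to0$. Together with Lemma \ref{outside} and \eqref{indep} this gives
\begin{equation}\label{psi3}
 a^T\Psi_3=a^T\PP[Zw]+a^TM_1\Delta+o_P(n^{-1/2}).
\end{equation}
Take $\hat I=\hat J\hat\Sigma+\hat M_1\hat M_2^{-1}\hat M_1$ and
\[
 \hat\theta^{(1)}=\tilde\theta+\hat I^{-1}(\Psi_1-\hat M_1\hat M_2^{-1}\Psi_3).
\]
Let $a=\hat I^{-1}u$ and $\bar a=\hat M_2^{-1}\hat M_1a$. By \eqref{psi1} and \eqref{psi3},
\begin{multline*}
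 u^T(\hat\theta^{(1)}-\theta)=(u-J\Sigma a-M_1\bar a)^T\Delta\\
 +a^T\PP[(Z-\ex Z)s(\eps)]-\bar a^T\PP[Zw]+o_P(n^{-1/2}).
\end{multline*}
The first term is $o_P(n^{-1/2})$ by Lemma \ref{nuis} and \eqref{indep}. Both averages are centred, have
covariance matrix at most $C\,\Id/n$, and are independent of $a$ and $\bar a$. So $a$ and $\bar a$ may be
replaced by $I^{-1}u$ and $M_2^{-1}M_1I^{-1}u$, which leaves $u^TI^{-1}\PP l^*+o_P(n^{-1/2})$. Averaging
over the cyclic permutations of the four parts completes the proof.
\end{proof}

Only Lemma \ref{outside} uses (G2) or more than $k=o(n)$. Consequently $k=o(n)$ suffices if $H$ is
concentrated on $B$. It also suffices if the complete durations $T^*=e^{-\theta^TZ}V^*$ are observed in
place of $X$, where $V^*$ has density $vg(v)/\mu$, provided that $\ex V^{-1}<\infty$ and that (G1) holds
with $f$, $s$ and $J$ now referring to $\log V^*$. To see this, replace both kernels by $1/T^*$, the
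weight of D.R.~Cox (1969). Then $\mu\ex(1/T^*\mid Z)=w$ and $\ex((T^*)^{-2}\mid Z)\le Cw^2$. Hence
$1_{B^c}a^TZ(\mu/T^*-w)$ is centred with variance $o(1)$, while $\hat\mu-\mu=O_P(n^{-1/2})$ and
$\PP[1_{B^c}a^TZw]=o_P(1)$. This gives the conclusion of the lemma.

\subsection{Nonexistence of an efficient estimator of $\theta$}\label{lower}
For current durations the condition of Theorem \ref{thmup} cannot be weakened, even if $G$ is known. Let
$\theta_1$ denote the first coordinate of $\theta$.

\begin{theorem}\label{thmlow}
Let $G$ satisfy {\rm(G1)} and {\rm(G3)}, and allow estimators to depend on $G$.
\begin{itemize}
\item[\rm(i)] If $\limsup k/k^*>0$, then no estimator is efficient in $\mathcal Q$ at $G$.
\item[\rm(ii)] If $k/k^*\to\infty$, then there are sets $\mathcal N_n$ of parameters $(\theta,H)$ of
$\mathcal Q$ that satisfy {\rm(Z1)} and {\rm(Z2)} with $K$ depending only on $q$, and on which uniformly
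\[
 |\theta|\to0,\qquad \Sigma-\Id\to0,\qquad I-(J+1)\Id\to0,
\]
such that every estimator $\hat\theta_{n,1}$ of $\theta_1$ satisfies
\begin{equation}\label{minimax}
 \liminf_{n\to\infty}\,\sup_{\mathcal N_n}\ex\,\mathcal L\big(\sqrt n|\hat\theta_{n,1}-\theta_1|\big)
 \ge\ex\,\mathcal L\big(|\xi|/\sqrt J\big).
\end{equation}
Here $\xi$ is standard normal and $\mathcal L\ge0$ is any bounded nondecreasing function.
\end{itemize}
\end{theorem}

If also $k=o(n)$, the bound \eqref{minimax} is attained by the estimator of Theorem \ref{thmknown} for
unknown $H$, which ignores the mean. So on $\mathcal N_n$ the best asymptotic variance is exactly $1/J$,
whereas the information bound is $1/(J+1)$. For exponential $V$ the ratio is $2$. For lognormal $V$ it
can be arbitrarily large, since then $J\le1/\mathrm{Var}(\log V)$.

\medskip
{\bf The construction.} By passing to a subsequence assume $\liminf k/k^*>0$. Let
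$d=\min\{k-1,\lfloor k^*\log n\rfloor\}$. It suffices to work in dimension $d+1$, because independent
standard normal covariates with coefficient zero may be appended. For $1\le\kappa\le\log n$, to be chosen
later, put
\begin{equation}\label{param}
 \varrho=\sqrt{d/n},\quad R=\frac{\log n}{\varrho},\quad \pi=R^{-q},\quad
 w_1=\kappa R^{q-2},\quad \alpha=w_1^{-q}.
\end{equation}
Then $R=n^{1/(2(q-1)^2)}\sqrt{k^*/d}$. Each of $1/\varrho$, $R$, $w_1$, $n\pi$ and $d/(n\pi)$ is at least
$n^c$, and $R,w_1\le n^{1/4}$. Let $t_1=\log w_1$. Since $\alpha t_1w_1\to0$, there is a
$t_0\in(-1,0)$ with
\begin{equation}\label{t0}
 (1-\alpha)t_0e^{t_0}+\alpha t_1e^{t_1}=0 .
\end{equation}
Take $\theta=(\theta_1,\vartheta)$ with $\theta_1=\tau/\sqrt n$, $|\tau|\le\log n$, and with
$\vartheta\in\mathbb R^d$ of length $\varrho$. Define
\begin{equation}\label{beta}
 \beta=-\frac{(1-\pi)\sinh(\sqrt2\theta_1)}{\sqrt2\,\pi\alpha w_1R},\qquad
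 |\beta|\le\frac{2|\tau|}{\sqrt n\,\pi\alpha w_1R}=2|\tau|\kappa^{q-1}\Big(\frac{k^*}d\Big)^{(q-1)^2/2}.
\end{equation}
Only values of $\tau$ with $|\beta|\le1$ will be used. Let $Q_{\tau,\vartheta}$ be the following
distribution of $X$ and $Z=(U,S)\in\mathbb R\times\mathbb R^d$, in which $Y$ has density $\bar G/\mu$ and
is independent of all other ingredients.
\begin{itemize}
\item Type I, with probability $(1-\pi)/2$. Here $U=\pm\sqrt2$ with equal probabilities, $S=0$ and
$X=e^{-\theta_1U}Y$.
\item Type II, with probability $(1-\pi)/2$. Here $U=0$, $S\sim N(-2\vartheta,2\,\Id)$ and
$X=e^{-\vartheta^TS}Y$.
\item Type III, with probability $\pi$. Draw an unobserved label $A\in\{0,1\}$ with $P(A=1)=\alpha$.
Given $A$, draw independently a sign $\eta=\pm1$ with mean $\beta A$ and a vector $S$ from
$N(0,R^2\Id)$ conditioned on $\vartheta^TS=t_A$. Put $U=R\eta$ and $X=e^{-t_A}Y$.
\end{itemize}
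Distributions that are normal except in one hidden direction are familiar from lower bounds in other
problems; see Diakonikolas, Kane and Stewart (2017). Here the signs of the individuals with $A=1$, who
have weight $w_1$, cancel the effect of $\theta_1$ on the core mean.

Let $H$ be proportional to the distribution of $Z$ under $Q_{\tau,\vartheta}$, multiplied by
$e^{\theta_1U}$ on type I and by $e^{\vartheta^TS}$ on types II and III. Then $H$ has mean zero. Indeed,
its first coordinate has mean proportional to
$(1-\pi)\sinh(\sqrt2\theta_1)/\sqrt2+\pi\alpha w_1R\beta=0$. In the other coordinates type II becomes
$N(0,2\,\Id)$, and type III contributes a multiple of \eqref{t0}.

Let $P_{\tau,\vartheta}\in\mathcal Q$ be the distribution \eqref{law} for this $(\theta,H)$. It arises
from $Q_{\tau,\vartheta}$ by two changes on type III. The density of $Z$ is multiplied by
$e^{-\theta_1U}$, followed by renormalization, and $\log X$ is shifted by $-\theta_1U$. Here
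$|\theta_1U|=|\theta_1|R\to0$. Because $\int(\sqrt{f(x+a)}-\sqrt{f(x)})^2\dd x\le Ja^2/4$, the squared
Hellinger distance between the two distributions is at most $C\pi R^2\theta_1^2=o(1/n)$. So, uniformly in
$\tau$ and $\vartheta$,
\begin{equation}\label{tv}
 \|P^n_{\tau,\vartheta}-Q^n_{\tau,\vartheta}\|_{TV}\to0 .
\end{equation}

On type III one may write
\begin{equation}\label{repr}
 S=R\Big(\frac{t_A}{\log n}\,\frac\vartheta\varrho+\Xi\Big),\qquad \frac{|t_A|}{\log n}\le1,
\end{equation}
with $\Xi$ standard normal in the hyperplane orthogonal to $\vartheta$. Therefore, under
$P_{\tau,\vartheta}$, type III contributes at most $C_q\pi R^q(1+\alpha w_1^q)=2C_q$ to the expectation in
(Z2), with $C_q$ depending only on $q$. Its contribution to $\ex ZZ^T$, $M_1$ and $M_2$ has norm
$O(\pi R^2(1+\alpha w_1^2))=o(1)$. Since $|\theta|\to0$, types I and II contribute a bounded amount to
(Z2) and $\Id+o(1)$ to each of these matrices, and $|\ex Z|\to0$. Thus (Z1) and (Z2) hold with $K$
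depending only on $q$, and uniformly
\begin{equation}\label{infolim}
 \Sigma-\Id\to0,\qquad I-(J+1)\Id\to0 .
\end{equation}

Let $\bar Q_\tau$ be the mixture of $Q^n_{\tau,\vartheta}$ over $\vartheta$, uniformly distributed on the
sphere of radius $\varrho$. The types can be read off from $|U|$, and their distribution is free of
$\tau$ and $\vartheta$. Given the types, the observations of type I are independent of the others. Let
$\bar Q'_\tau$ be the conditional distribution of those of types II and III, and let $N$ be the number of
type III. With probability tending to one $N\le2n\pi$. The next lemma states that the bias in the signs
is almost invisible.

\begin{lemma}\label{hidden}
There is a constant $C_1$, depending only on $G$, such that for large $n$, $|\beta|\le1$ and
$N\le2n\pi$ the Kullback--Leibler divergence satisfies
\[
 \mathrm{KL}(\bar Q'_\tau\,\|\,\bar Q'_0)\le C_1\tau^2/\kappa .
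\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thmlow}]
There are $n/2+o_P(n)$ observations of type I. They follow a location model with error density $f$ and
shifts $\pm\sqrt2\tau/\sqrt n$, which is locally asymptotically normal in $\tau$ with information $J$.

(i) Take $\kappa=\max\{1,8C_1\}$. By \eqref{beta} there is a fixed $\tau>0$ with $|\beta|\le1$ for large
$n$. Consider the Hellinger affinity $\int\sqrt{\dd\bar Q_\tau\,\dd\bar Q_0}$. Given the types it is a
product of two factors. The factor for type I tends to $\exp(-J\tau^2/8)$ in probability. By Jensen's
inequality the other factor is at least $\exp(-\mathrm{KL}/2)$. Hence, by Lemma \ref{hidden},
\begin{equation}\label{aff}
 \liminf\int\sqrt{\dd\bar Q_\tau\,\dd\bar Q_0}\ge\exp(-J\tau^2/8-\tau^2/16).
\end{equation}
Suppose $\hat\theta_n$ is efficient. By \eqref{tv} and \eqref{infolim}, $\sqrt n\hat\theta_{n,1}$ then
converges in distribution to $N(\tau,1/(J+1))$ under $\bar Q_\tau$ and to $N(0,1/(J+1))$ under
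$\bar Q_0$. Affinity does not decrease on passing to a statistic, and it is upper semicontinuous under
weak convergence. So the left hand side of \eqref{aff} is at most the affinity $\exp(-(J+1)\tau^2/8)$ of
these normal distributions. This is a contradiction.

(ii) Take $\kappa=\sqrt{d/k^*}\to\infty$. By \eqref{beta}, $|\beta|\le2\kappa^{q-(q-1)^2}\to0$ for
$|\tau|\le\kappa$. Let $\mathcal N_n$ consist of the parameters of all $P_{\tau,\vartheta}$ with
$|\tau|\le\kappa$. For fixed $\tau$, Lemma \ref{hidden}, Pinsker's inequality and \eqref{tv} show that
the mixture of the $P^n_{\tau,\vartheta}$ is within $o(1)$ in total variation of the distribution
obtained from $\bar Q_\tau$ by replacing $\bar Q'_\tau$ with $\bar Q'_0$. In the latter experiment only
type I depends on $\tau$, so it is locally asymptotically normal with information $J$. For such
experiments the local asymptotic minimax theorem states that the supremum, over finite sets of values
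$\tau$, of the $\liminf$ of the maximal risk is at least $\ex\mathcal L(|\xi|/\sqrt J)$; see Van der
Vaart and Wellner (1996, Theorem 3.11.5). The risk under a mixture is at most the supremum over its
components, and \eqref{minimax} follows.
\end{proof}

In the last experiment the distribution of the covariates does not depend on $\tau$ at all. Thus for
$k/k^*\to\infty$ no estimator of $\theta_1$ based on the covariates alone is uniformly
$\sqrt n$-consistent on $\mathcal N_n$. The first step of the construction of KME has no counterpart
there.

\section{Remaining proofs}\label{proofs}
{\bf Proof of Lemma \ref{neclemma}.}\\
Pass to a subsequence on which $d=k-1$ satisfies $\liminf d/n>0$. For this $G$ the density $f$ is
logistic, $s(x)=-\tanh(x/2)$, $\mu=1$ and $J=1/3$. Under $H$ let $W=(U,S)$, where $U=\pm1$ with equal
probabilities, $S=0$ if $U=-1$, and $S\sim N(0,\Id)$ if $U=1$. Put $v=n^{-1/2}$. Compare $\theta=0$ with
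$\theta=(0,\vartheta)$, where $\vartheta$ is uniform on $\{\pm\sqrt{v/d}\}^d$. Conditions (Z1) and (Z2)
hold with a fixed $K$.

The function $F(t,t')=\int\bar G(e^tx)\bar G(e^{t'}x)/\bar G(x)\,\dd x$ has derivatives up to order four
bounded by $Ce^{2|t|+2|t'|}$. It satisfies $F(t,0)=F(0,t)=e^{-t}$, and its mixed second derivative at the
origin is $1+J$. For $S\sim N(0,\Id)$ the odd terms of the Taylor expansion have mean zero. So the
likelihood ratios $L_\vartheta$ of one observation with respect to $\theta=0$ satisfy
\[
 \ex_0L_\vartheta L_{\vartheta'}
 =\frac{\frac12+\frac12\ex F(\vartheta^TS,\vartheta'^TS)}{(\frac12+\frac12e^{v/2})^2}
 =1+\tfrac23\vartheta^T\vartheta'+O(1/n).
\]
The likelihood ratio of the mixture, for $n$ observations, thus has second moment at most
$C\cosh^d(2nv/(3d))\le Ce^{n/d}$. This is bounded, so the mixture is contiguous to $\theta=0$.

Let $\iota=1$ for known $H$ and $\iota=0$ for unknown $H$, and let
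$\psi=U(s(\log X)-\iota)/(J+\iota)$. An efficient estimator satisfies
$\sqrt n\hat\theta_{n,1}=n^{-1/2}\sum\psi(X_i,Z_i)+o_P(1)$ at $\theta=0$, and hence under the mixture.
Under $\theta=(0,\vartheta)$ the sampled $U$ has mean $\tanh(v/4)$, and $\vartheta^TS\sim N(-v,v)$ given
$U=1$. Since $\ex s'(\eps)=-J$ and $\ex s''(\eps)=0$,
\[
 \sqrt n\,\ex\psi\to-(J/2+\iota/4)/(J+\iota)\ne0 .
\]
As $\psi$ is bounded, $\sqrt n\hat\theta_{n,1}$ is asymptotically normal with nonzero mean under the
mixture. But $\theta_1=0$ for all its components, which contradicts efficiency.\qed

\bigskip\noindent
{\bf Proof of Lemma \ref{pilot}.}\\
Let $\Xi_1,\dots,\Xi_m$ be i.i.d.\ of dimension at most $k+1$, with $\ex(u^T\Xi)^4\le C$ for $|u|=1$. If
$\psi$ is Lipschitz with constant $L$ and $\psi(0)=0$, symmetrization and the contraction inequality
(Ledoux and Talagrand (1991), Theorem 4.12) give
\[
 \ex\sup_{|u|=1}\Big|\frac1m\sum\psi(u^T\Xi_i)-\ex\psi(u^T\Xi)\Big|\le4L(\ex|\Xi|^2/m)^{1/2}\le CL\rho .
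\]
Take $\psi(x)=\min\{x^2,\rho^{-1/2}\}$, for which $L=2\rho^{-1/4}$ and $x^2-\psi(x)\le\sqrt\rho\,x^4$.
Then
\begin{equation}\label{trunc}
 \ex\sup_{|u|=1}\Big|\frac1m\sum\min\{(u^T\Xi_i)^2,\rho^{-1/2}\}-\ex(u^T\Xi)^2\Big|\le C\sqrt\rho .
\end{equation}
Apply this to $\Xi=(1,Z)1\{|Z|^2\le\sqrt{kn}\}$. Since $P(|Z|^2>\sqrt{kn})\le C\rho^2$, conditions (Z1)
and (Z2) give $\ex\Xi\Xi^T\ge c\,\Id$. So with probability tending to one at least $m/2$ observations are
retained and $\sum\Xi_j\Xi_j^T\ge cn\,\Id$. Then $u^TDu=\min_x\sum(x+u^TZ_j)^2\ge cn$ for $|u|=1$. It
follows that $|c_j|\le C(kn)^{1/4}/n=C\sqrt{\rho/n}$ and that
$\sum|c_j|^4\le Cn^{-4}\sum|Z_j|^4=O_P(\rho^4/n)$. This proves \eqref{design}.

The errors are independent of the covariates and have all moments. The residual sum of squares is a
quadratic form in the centred errors, given by a projection of rank at least $cn$. Its variance is at
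most $C$ times that rank, which gives the first bound in \eqref{mom}. The inequalities of
Marcinkiewicz--Zygmund and Minkowski give $\ex|z^T\Delta|^p\le C_p(z^TD^{-1}z)^{p/2}$, and hence the
second.\qed

\bigskip\noindent
{\bf Proof of Lemma \ref{wick}.}\\
Write $\lesssim$ for an inequality up to a factor $Ce^{C\ell^2}$, and let
$\Omega=\{|\hat\sigma^2-\sigma^2|\le1\}$. For $z,z'\in B$ put $x_j=c_j^Tz$ and $x_j'=c_j^Tz'$. By
\eqref{design},
\[
 \sum x_j^2=z^TD^{-1}z\le C|z|^2/n\le C,\qquad \ell\max|x_j|\le C\ell\sqrt\rho\to0 .
\]
Let $\eps_j^0=\eps_j-\ex\eps$. Its moment generating function $\mathsf m$ is analytic near zero, with
$\log\mathsf m(x)=\sigma^2x^2/2+O(|x|^3)$. Define
\[
 \xi_j(z)=\frac{\exp(\zeta x_j\eps_j^0)}{\mathsf m(\zeta x_j)}-1,\qquad \Pi(z)=\prod_j(1+\xi_j(z)).
\]
The $\xi_j$ are independent and centred, and
\begin{equation}\label{xi}
 (\ex|\xi_j(z)-\zeta x_j\eps_j^0|^2)^{1/2}\le C|\zeta x_j|^2 .
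\end{equation}
Hence $\ex|\Pi(z)-1|^2=\prod(1+\ex|\xi_j|^2)-1\lesssim|z|^2/n$. On $\Omega$ the expansion of
$\log\mathsf m$ gives
\begin{equation}\label{epi}
 |\mathcal E_\zeta(z)-\Pi(z)|\lesssim|\Pi(z)|\Big(\sum|x_j|^3+|\hat\sigma^2-\sigma^2|\,|z|^2/n\Big).
\end{equation}
In particular $\ex1_\Omega|\mathcal E_\zeta(z)-1|^2\lesssim|z|^2/n$, so that
\begin{equation}\label{l2}
 \ex1_\Omega\int_B|\omega|^2|\mathcal E_\zeta-1|^2\dd P_Z\lesssim\rho^2 .
\end{equation}

Now $\mathcal R_1$ is the integral over $B$ of $\omega$ times
\[
 (\mathcal E_\zeta-\Pi)+\sum(\xi_j-\zeta x_j\eps_j^0)+\Pi_2,\qquad \Pi_2=\Pi-1-\sum\xi_j .
\]
By \eqref{epi}, \eqref{mom} and H\"older's inequality, the first of the three integrals has absolute
first moment on $\Omega$ at most a factor $Ce^{C\ell^2}$ times
\[
 \sum|c_j|^3+\frac{\rho^2}{\sqrt n}
 \le\Big(\mathrm{Tr}\,D^{-1}\sum|c_j|^4\Big)^{1/2}+\frac{\rho^2}{\sqrt n}\le\frac{C\rho^2}{\sqrt n}.
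\]
The second is a sum of independent centred variables. By \eqref{xi} and Minkowski's inequality its second
moment is $\lesssim\sum|c_j|^4\le\rho^3/n$.

For the third put $\gamma_j=\ex\xi_j(z)\overline{\xi_j(z')}$. By \eqref{xi},
$|\gamma_j|\le C\ell^2|x_jx_j'|$, whence $\sum|\gamma_j|\le C\ell^2$, and
\[
 \big|\gamma_j-|\zeta|^2\sigma^2x_jx_j'\big|\le C\ell^3|x_jx_j'|(|x_j|+|x_j'|).
\]
Products of the $\xi_j$ over different index sets are orthogonal. Comparing $\prod(1+\gamma_j)$ with
$\exp(\sum\gamma_j)$ and then using the Cauchy--Schwarz inequality, one obtains
\begin{align*}
 \big|\ex\Pi_2(z)\overline{\Pi_2(z')}\big|&=\Big|\prod(1+\gamma_j)-1-\sum\gamma_j\Big|\\
 &\lesssim\Big|\sum\gamma_j\Big|^2+\sum|\gamma_j|^2\lesssim(z^TD^{-1}z')^2+\sum(x_jx_j')^2 .
\end{align*}
The matrix $M=\ex|\omega|ZZ^T$ is at most $C\,\Id$. So the third integral has second moment
\[
 \lesssim\mathrm{Tr}(MD^{-1}MD^{-1})+\sum(c_j^TMc_j)^2\le C(k/n^2+\rho^3/n)\le C\rho^2/n .
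\]
Thus $\ex1_\Omega|\mathcal R_1|\lesssim\rho/\sqrt n$. Given the first part,
$\mathcal R_2-(\ex\chi)\mathcal R_1$ is the centred average of $m$ i.i.d.\ copies of
$1_B\omega\chi(\mathcal E_\zeta-1)$. By \eqref{l2} it obeys the same bound. Finally
$Ce^{C\ell^2}\sqrt\rho\to0$.\qed

\bigskip\noindent
{\bf Proof of Lemma \ref{nuis}.}\\
Let $\check\theta$ be the least squares estimator computed from the second part, and let sums run over
the third part. By Lemma \ref{pilot}, $|\check\theta-\theta|=O_P(\rho)$, so that
\begin{equation}\label{resid}
 \frac1m\sum|(\check\theta-\theta)^TZ_i|=O_P(\rho).
\end{equation}
The matrices are fitted to truncated quadratic forms, as is usual in covariance estimation under heavy
tails; cf.\ Abdalla and Zhivotovskiy (2022). For $j=0,1,2$ put
\[
 q_j(u)=\frac1m\sum\min\{(u^TZ_i)^2e^{j\check\theta^TZ_i},\rho^{-1/2}\}.
\]
For $y\ge0$ the function $x\mapsto\min\{ye^x,\rho^{-1/2}\}$ is Lipschitz with constant $\rho^{-1/2}$. So
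\eqref{resid} and \eqref{trunc}, with $\Xi=Zw^{j/2}$, give
$\sup_{|u|=1}|q_j(u)-u^TM_ju|=O_P(\sqrt\rho)$. Let $\hat M_j$ minimize $\sup_{|u|=1}|q_j(u)-u^TMu|$ over
symmetric $M$, up to $\rho$. Then $\hat M_j-M_j=O_P(\sqrt\rho)$. The mean $\check Z$ of the third part
satisfies $|\check Z-\ex Z|=O_P(\rho)$, so $\hat\Sigma=\hat M_0-\check Z\check Z^T$ is consistent too.

The score is estimated with the criterion of D.D.~Cox (1985). Enumerate the real valued finite sums
$\phi(x)=\sum\phi_\zeta e^{\zeta x}$ with $\zeta\in i\mathbb Q$ and $\phi_\zeta\in\mathbb Q+i\mathbb Q$.
They are dense in $L_2(f)$ by uniqueness of Fourier transforms. Let $\Phi_n$ consist of those among the
first $\lfloor\ell\rfloor$ that have all $|\zeta|\le\ell$ and $\sum|\phi_\zeta|\le\ell$. Let $\hat s$
minimize
\[
 \frac1m\sum(\phi^2+2\phi')(\log X_i+\check\theta^TZ_i)
\]
over $\Phi_n$, and let $-\hat J$ be the minimum. The functions $\phi^2+2\phi'$ are bounded by $3\ell^2$
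and Lipschitz with constant $4\ell^3$. By \eqref{resid} and Chebyshev's inequality, the criterion is
within $O_P(\ell^3\rho)=o_P(1)$ of
\[
 \int(\phi^2+2\phi')f=\int(\phi-s)^2f-J,
\]
uniformly on $\Phi_n$. Every enumerated function eventually belongs to $\Phi_n$, and the lemma
follows.\qed

\bigskip\noindent
{\bf Proof of Lemma \ref{outside}.}\\
Fix $z\notin B$, so that $\nu\le\log n$, and put $r=|z|/\sqrt{k^*}$. The definitions give
\begin{equation}\label{bands}
 1/b_1=r^{q-2},\qquad b_2^{q-1}=r^{q-1}/\sqrt n,\qquad b_1=\nu^{q-1}b_2 .
\end{equation}
Since $\log(1/b_*)$ is a positive multiple of $\log n$, \eqref{mom} implies for every $p\ge2$ that
\begin{equation}\label{dev}
 P\big(|z^T\Delta|\ge\tfrac14\log(1/b_*)\big)\le C_p\nu^{-p}.
\end{equation}
It will be shown that, with expectations taken over $\Delta$,
\begin{align}
 \ex\,w/b(z)&\le Cr^{q-2}(1+w^q),\label{V}\\
 \ex\,w\min\{1,(wb(z))^q\}&\le Cr^{q-1}w^q/\sqrt n .\label{Bi}
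\end{align}

By \eqref{bands} the left hand side of \eqref{V} is at most $wr^{q-2}(1+\nu^{q-1}p_2)$, where
$p_2=P(e^{\tilde\theta^Tz}>b_*^{-1/2})$. If $w\le b_*^{-1/4}$, then $\nu^{q-1}p_2\le C$ by \eqref{dev}.
Otherwise $\nu\le\log n\le Cw$. This proves \eqref{V}.

Next, $w\min\{1,(wb)^q\}\le w^qb^{q-1}\min\{1,wb\}$. So by \eqref{bands} the left hand side of \eqref{Bi}
is at most
\[
 \frac{r^{q-1}w^q}{\sqrt n}\Big(1+\nu^{(q-1)^2}\min\{1,wb_1\}(1-p_2)\Big).
\]
If $w\ge b_*^{-3/4}$, the last factor is bounded by \eqref{dev}. Otherwise
$wb_1\le b_*^{1/4}\nu^{q-2}$, and it is bounded because $\nu\le\log n$. This proves \eqref{Bi}.

Given the first three parts, the variables $1_{B^c}a^TZ(\mu\mathcal K_{b(Z)}(X)-w)$ of the fourth part
are i.i.d. By \eqref{basic}, $\ex r^q(1+w^q)\le K(k/k^*)^{q/2}$. Use \eqref{kern}, \eqref{V}, \eqref{Bi}
and H\"older's inequality for the measure $(1+w^q)\dd P_Z$. The conditional mean of these variables has
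expected absolute value
\[
 O\big(n^{-1/2}\ex|a^TZ|r^{q-1}w^q\big)=O\big(n^{-1/2}(k/k^*)^{(q-1)/2}\big)=o(n^{-1/2}),
\]
and their conditional second moment has expectation
\[
 O\big(\ex(a^TZ)^2r^{q-2}(1+w^q)+\ex1_{B^c}(a^TZ)^2w^2\big)=O\big((k/k^*)^{(q-2)/2}\big)+o(1)=o(1).
\]
This proves the lemma with $\mu$ in place of $\hat\mu$.

By Lemma \ref{wick} with $\omega$ proportional to $w$, the numerator of $\hat\mu$ is
$\ex[1_Bw]+O_P(n^{-1/2})$, and $\ex[1_Bw]\ge c$. By \eqref{kern} and $\ex w^q\le C$, the denominator is
$\ex[1_Bw]/\mu+O_P(b_0^{q-1}+(nb_0)^{-1/2})$. Hence $\hat\mu-\mu=O_P(n^{-1/2+1/(4q-2)})$. On the other
hand
\[
 \ex1_{B^c}|a^TZ|w\le\ex|a^TZ|w(|Z|/\sqrt n)^{q-1}=O(\rho^{q-1})=O(n^{-1/(2q-2)}\log^{q-1}n).
\]
The product of these two orders is $o(n^{-1/2})$.\qed

\bigskip\noindent
{\bf Proof of Lemma \ref{hidden}.}\\
The types are fixed throughout. Number the observations of type III as $1,\dots,N$. Probabilities refer
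to the joint distribution of $\vartheta$, the labels and the data, at the given $\tau$.

{\it Step 1: reduction to a single label.}
Let $\mathcal D$ denote the observations of types II and III with the signs $\eta_i$ removed. Its
distribution does not depend on $\tau$. For $\tau=0$ the signs are fair and independent of each other and
of $\mathcal D$. A sign with mean $x$ has divergence at most $x^2$ from a fair one. So the chain rule
gives
\[
 \mathrm{KL}(\bar Q'_\tau\,\|\,\bar Q'_0)
 \le\sum_{i=1}^N\ex\big[\ex(\eta_i\mid\mathcal D,\eta_1,\dots,\eta_{i-1})^2\big].
\]
Below a $\sigma$-field $\mathcal F_i$ is defined that contains $\mathcal D$ and all $\eta_j$, $j\ne i$,
and that is independent of $\eta_i$ given $A_i$. Put $p_i=P(A_i=1\mid\mathcal F_i)$. Then
$\ex(\eta_i\mid\mathcal F_i)=\beta p_i$ and $\ex p_i^2=\ex p_iA_i$. By Jensen's inequality,
\[
 \mathrm{KL}(\bar Q'_\tau\,\|\,\bar Q'_0)\le\beta^2\alpha\sum_{i=1}^N\ex(p_i\mid A_i=1).
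\]
It suffices to prove
\begin{equation}\label{goal}
 \ex(p_i\mid A_i=1)\le C\alpha w_1 .
\end{equation}
Indeed, by \eqref{beta} and \eqref{param} the divergence is then at most
\[
 C\frac{\tau^2}{n(\pi\alpha w_1R)^2}\,n\pi\alpha^2w_1=\frac{C\tau^2}{\pi w_1R^2}=\frac{C\tau^2}\kappa .
\]

{\it Step 2: revealing all but one direction of $\vartheta$.}
Fix $i$. Let $L$ be the span of the $S_j$ with $j\le N$, $j\ne i$, and let $\vartheta_L$ be the
projection of $\vartheta$ on $L$. Let $\mathcal G$ be generated by $\vartheta_L$ and by
$(A_j,\eta_j,X_j,S_j)$ for these $j$. The label $A_i$ is independent of $\vartheta$ and $\mathcal G$. The
joint distribution is invariant under simultaneous orthogonal transformations of $\vartheta$ and the
$S_j$. Hence, given $\mathcal G$, the vector $\vartheta-\vartheta_L$ is uniform on the sphere in $L^\perp$
with radius $\varrho_\perp=(\varrho^2-|\vartheta_L|^2)^{1/2}$.

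Let $S^\perp$ be the projection of $S_i$ on $L^\perp$, and write
\begin{equation}\label{decomp}
 \vartheta=\vartheta_L+\varrho_\perp\Big(y\frac{S^\perp}{|S^\perp|}+\sqrt{1-y^2}\,\mathbf e\Big),
\end{equation}
with $\mathbf e$ a unit vector in $L^\perp$ orthogonal to $S^\perp$. Let $\mathcal F_i$ be generated by
$\mathcal G$, $S_i$, $\mathbf e$, $X_i$ and the observations of type II. It has the properties required
in Step 1. Since $\vartheta^TS_i=\vartheta_L^TS_i+\varrho_\perp|S^\perp|y$, the label $A_i=a$ forces
\[
 y=y_a:=\frac{t_a-\vartheta_L^TS_i}{\varrho_\perp|S^\perp|},\qquad a=0,1.
\]
So $\mathcal F_i$ leaves at most two candidates $\vartheta^{(0)},\vartheta^{(1)}$ for $\vartheta$,
obtained by putting $y=y_0,y_1$ in \eqref{decomp}.

Given $\mathcal G$, consider the reference distribution under which $S_i\sim N(0,R^2\Id)$ independently
of $\vartheta$. Under it $\vartheta^TS_i$ is independent of $\vartheta$ and has the $N(0,\log^2n)$ density
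$\varphi$. Therefore conditioning on $\vartheta^TS_i=t_a$ produces exactly the distribution of
$(\vartheta,S_i)$ given $\mathcal G$ and $A_i=a$. Under the reference distribution $y$ is independent of
$(S_i,\mathbf e)$, with density $h(y)$ proportional to $(1-y^2)_+^{(d'-3)/2}$, where
$d'=\dim L^\perp$. By Bayes' formula, given $\mathcal G$ and $A_i=a$ the pair $(S_i,\mathbf e)$ has
density
\[
 \frac{h(y_a)}{\varrho_\perp|S^\perp|\,\varphi(t_a)}
\]
with respect to its reference distribution. The formula holds for every value of $t_a$, because both
distributions are weakly continuous in that value. Let $\psi_\vartheta$ be the density of an observation
of type II. Where $|y_0|,|y_1|<1$, the likelihood ratio on $\mathcal F_i$ of $A_i=1$ against $A_i=0$ is
thus
\begin{equation}\label{LR}
 \Lambda=\frac{h(y_1)\varphi(t_0)}{h(y_0)\varphi(t_1)}\cdot
 \frac{e^{t_1}\bar G(e^{t_1}X_i)}{e^{t_0}\bar G(e^{t_0}X_i)}\cdot
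 \prod_{j\text{ of type II}}\frac{\psi_{\vartheta^{(1)}}}{\psi_{\vartheta^{(0)}}}(X_j,S_j),
\end{equation}
and $p_i\le\alpha\Lambda/(1-\alpha)\le2\alpha\Lambda$.

{\it Step 3: bounding the likelihood ratio.}
Let $\mathcal B_1$ be the event
\[
 \varrho_\perp\ge\varrho/2,\qquad |S^\perp|\ge R\sqrt d/2,\qquad |\vartheta_L^TS_i|\le\log n .
\]
Because $R\varrho=\log n$ and $|t_a|\le\log n$, on $\mathcal B_1$ one has $|y_a|\le8/\sqrt d$.
Consequently the first factor in \eqref{LR} is at most $e^{1/2}(1-64/d)^{-d/2}\le C$, and
$v=\vartheta^{(1)}-\vartheta^{(0)}$ has length at most $C\varrho/\sqrt d=C/\sqrt n$. Since $\bar G$ is
nonincreasing, the second factor is at most $e^{t_1-t_0}\le ew_1$. This is the step that uses that $X_i$
is a current duration.

Let $\mathcal B$ be the part of $\mathcal B_1$ on which $|v^TS_j|\le a_0$ for all $j$ of type II. On
$\mathcal B_1$, condition (G3) and completion of the square in the normal densities give
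\[
 \int_{\{|v^TS|\le a_0\}}\frac{\psi^2_{\vartheta^{(1)}}}{\psi_{\vartheta^{(0)}}}
 \le e^{2|v|^2}\big(1+C_0\ex(v^T\tilde S)^2\big)\le1+\frac Cn,
\]
where $\tilde S\sim N(2\vartheta^{(0)}-4\vartheta^{(1)},2\,\Id)$. Given $\mathcal G$, $S_i$, $\mathbf e$
and $A_i=1$, the at most $n$ observations of type II are i.i.d.\ with density $\psi_{\vartheta^{(1)}}$.
Hence $\ex(\Lambda1_{\mathcal B}\mid A_i=1)\le Cw_1$, and
\[
 \ex(p_i\mid A_i=1)\le C\alpha w_1+P(\mathcal B^c\mid A_i=1).
\]
The constant here depends only on $C_0$.

{\it Step 4: the exceptional event.}
Since $\alpha w_1\ge n^{-q}$, it remains to show that $P(\mathcal B^c\mid A_i=1)\le e^{-n^c}$. Condition
on $\vartheta$ and all labels, and use the representation \eqref{repr}. The smallest singular value of a
$d_1\times d_2$ standard normal matrix, $d_2\le d_1$, is at least $\sqrt{d_1}-\sqrt{d_2}-x$ with
probability at least $1-e^{-x^2/2}$; see Davidson and Szarek (2001, Theorem II.13). Apply this to the
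vectors $\Xi_j$, $j\ne i$, and recall that $N/d\le n^{-c}$. Except with probability $e^{-cd}$, every
combination $\sum_{j\ne i}x_jS_j$ with $\sum x_j^2=1$ has length at least $R\sqrt d/2$. Its component
along $\vartheta$ is at most $R\sqrt N$. Therefore
\[
 |\vartheta_L|\le2\varrho\sqrt{N/d}\le\varrho n^{-c},
\]
and $\varrho_\perp\ge\varrho/2$. Given such $S_j$, the variable $\vartheta_L^TS_i$ is normal with mean and
standard deviation at most $n^{-c}\log n$ in absolute value. Moreover $|S^\perp|^2/R^2$ is at least the
squared length of the projection of $\Xi_i$ on $(L+\mathbb R\vartheta)^\perp$, which is $\chi^2$ with at
least $d-N$ degrees of freedom. So $\mathcal B_1$ fails with probability at most $e^{-n^c}$.

Finally, given $\mathcal G$, $S_i$, $\mathbf e$ and $A_i=1$, on $\mathcal B_1$ each $v^TS_j$ of type II is
normal with mean and standard deviation $O(n^{-1/2})$. So $\mathcal B_1\setminus\mathcal B$ has
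probability at most $2ne^{-cn}$. This proves \eqref{goal} and the lemma.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abdalla, P. and Zhivotovskiy, N. (2022). Covariance estimation: optimal dimension-free guarantees
for adversarial corruption and heavy tails. arXiv:2205.08494.
\item Cox, D.D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a
density function. {\it Ann. Inst. Statist. Math.} 37, 271--288.
\item Cox, D.R. (1969). Some sampling problems in technology. In {\it New Developments in Survey
Sampling}, 506--527. Wiley.
\item Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces.
In {\it Handbook of the Geometry of Banach Spaces} I, 317--366. North-Holland.
\item Diakonikolas, I., Kane, D.M. and Stewart, A. (2017). Statistical query lower bounds for robust
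estimation of high-dimensional Gaussians and Gaussian mixtures. {\it Proc. 58th FOCS}, 73--84.
\item Klaassen, C.A.J. (1987). Consistent estimation of the influence function of locally asymptotically
linear estimators. {\it Ann. Statist.} 15, 1548--1562.
\item Klaassen, C.A.J., Mokveld, P.J. and Van Es, B. (2003). Efficient estimation in the accelerated
failure time model under cross sectional sampling. arXiv:math/0305234.
\item Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap
chains and Gaussian approximation. {\it Ann. Statist.} 50. arXiv:2011.03789.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and
infinite-dimensional models. arXiv:2310.16129.
\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M.J. (2024). When is it worthwhile to jackknife?
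Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\item Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and
application to generalized linear models. {\it Biometrika} 77, 127--137.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the
number of parameters tends to infinity. {\it Ann. Statist.} 16, 356--366.
\item Ritov, Y. and Bickel, P.J. (1990). Achieving information bounds in non and semiparametric models.
{\it Ann. Statist.} 18, 925--938.
\item Roy, P., Fine, J.P. and Kosorok, M.R. (2019). Efficient estimation of accelerated lifetime models
under length-biased sampling. arXiv:1904.02624.
\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. {\it Ann.
Statist.} 14, 1139--1151.
\item Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with
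application to measurement error models. {\it Comm. Statist. Theory Methods} 18, 4335--4358.
\item Van der Vaart, A.W. and Wellner, J.A. (1996). {\it Weak Convergence and Empirical Processes}.
Springer.
\item Van Es, B., Klaassen, C.A.J. and Mokveld, P.J. (2006). A comparison of information concerning the
regression parameter in the accelerated failure time model under current duration and length biased
sampling: does it pay to be patient? arXiv:math/0603497.
\item Van Es, B., Klaassen, C.A.J. and Oudshoorn, K. (2000). Survival analysis under cross-sectional
sampling: length bias and multiplicative censoring. {\it J. Statist. Plann. Inference} 91, 295--312.
\end{list}
\end{document}
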